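# The Capacity of Adversarial Policies: Optimal Provable Defense against Many Attackers in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial-control model of Liu et al. (2024), an attacker overrides another agent's policy with probability $\epsilon$ at each step, and adversarial training provably finds the most robust victim policy. With $n$ attackers, gradient-based training can converge to a non-robust policy, and treating the attackers as one player costs time exponential in $n$. We determine the cost of an optimal defense, with no assumption on how the attackers' actions interact. It is governed by the Shannon capacity $\mathcal C$ of the channel from intended to executed joint actions. For uniform binary benign policies, $\mathcal C\asymp n\epsilon^2$. For effective horizon $H$ and any fixed $\kappa>0$, one adversarial training algorithm finds a policy within $\delta$ of the most robust one using
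$$e^{(1+\kappa)\mathcal C}\ \text{ samples and }\ e^{O(H\mathcal C^2/\delta^2)}\ \text{ time},$$
up to polynomial factors. Both exponents are optimal. The first is optimal unconditionally, including its leading constant. The second is optimal up to a constant under Gap-ETH. The main ingredient is an attack that globally optimizes an arbitrary bounded black-box function over product distributions, in time polynomial in $n$ whenever the capacity is bounded.

## 1 Introduction

A reinforcement learning (RL) agent can be attacked without access to its sensors or actuators. It is enough to control another agent in its environment (Gleave et al., 2020). Liu et al. (2024) made this threat quantitative through an *attack budget* $\epsilon$, the probability that the attacker gains control at a given step. They showed that small budgets keep an attack stealthy, and that adversarial training with timescale separation converges to the most robust victim policy. They left the case of multiple independent attackers open.

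Partial control is especially relevant in that case. A vehicle in traffic faces many agents, each of which may be slightly compromised. No single deviation is conspicuous, but the deviations can be coordinated. Existing guarantees do not scale to this setting. Merging the attackers into one player gives an exponentially large action space. Training them separately gives, at best, stability against one attacker changing its policy at a time. Neither approach explains whether limited control makes a defense easier to find.

We show that it does, and by how much. Partial control is a noisy channel between what the attackers intend and what their agents do. The capacity $\mathcal C$ of this channel determines the complexity of defense.

Our contributions are as follows. **(1)** We give an approximation scheme for the globally optimal joint attack on an arbitrary black-box loss. **(2)** We build an adversarial training algorithm on it that returns a near-optimal robust policy from $e^{(1+\kappa)\mathcal C}\operatorname{poly}$ samples in $e^{O(H\mathcal C^2/\delta^2)}\operatorname{poly}$ time. **(3)** We prove matching lower bounds for both resources. In particular, there is a range of budgets in which a robust policy can be learned from polynomially many samples but, under Gap-ETH, cannot be computed in polynomial time.

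## 2 Preliminaries

We consider a Markov game with finite state space $\mathcal S$, a victim $\nu$ with finite action set $\mathcal A$, and agents $\alpha_1,\dots,\alpha_n$. Each $\alpha_i$ has action set $\mathcal B$ of size $B\ge2$. We write $z\in\mathcal B^n$ for their joint action. The reward $r(s,a,z)\in[0,1]$ and the kernel $P(\cdot\mid s,a,z)$ are arbitrary. The discount factor is $\gamma\in[0,1)$, the effective horizon is $H=1/(1-\gamma)$, and the initial distribution is $\rho$. Values are normalized to $[0,1]$:
$$V_s=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t,z_t)\ \Big|\ s_0=s\Big],\qquad V_\rho=\mathbb E_{s\sim\rho}V_s .$$

The game is accessed through a simulator. A call with $(s,a,z)$ returns the reward and a sampled next state. Upper bounds on time count arithmetic operations, with $\exp$, $\log$, random draws and simulator calls at unit cost. Logarithms are natural.

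We identify $y=(y_1,\dots,y_n)\in\Delta(\mathcal B)^n$ with the product distribution. Convex combinations are taken agent by agent, and $\mathrm{KL}(p\|y)=\sum_i\mathrm{KL}(p_i\|y_i)$.

## 3 An attack formulation with many attackers

**Attack formulation.** Agent $\alpha_i$ has a known benign policy $\hat\pi_i$ and a known budget $\epsilon_i\in(0,1]$. Under attack it follows $(1-\epsilon_i)\hat\pi_i+\epsilon_i\tilde\pi_i$, independently of the other agents given the state. The feasible action distributions at $s$ therefore form the convex set
$$Y_s=\{y\in\Delta(\mathcal B)^n:\ y_i\ge\underline y_i\ \text{ for all } i\},\qquad \underline y_i=(1-\epsilon_i)\hat\pi_i(\cdot\mid s).$$
The exploitability of a stationary victim policy is
$$\operatorname{Expl}(\pi_\nu)=-\min_{\tilde\pi_1,\dots,\tilde\pi_n}V_\rho .$$
We call $\pi_\nu$ *$\delta$-optimal* if $\operatorname{Expl}(\pi_\nu)\le\min\operatorname{Expl}+\delta$. For $n=1$ this is the model of Liu et al. (2024).

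This benchmark protects against self-interested attackers with any objectives. It cannot be relaxed when their objectives are unknown, because the minimizing attack is an equilibrium among attackers who all wish to lower $V$.

A multilinear function on $Y_s$ attains its minimum at a pure intended joint action. So the problem is a finite zero-sum stochastic game. By Shapley (1953), $\min\operatorname{Expl}=-\mathbb E_\rho V^\star$, where $V^\star$ is the fixed point of the monotone contraction
$$(\mathcal TU)(s)=\max_{x\in\Delta(\mathcal A)}\min_{p\in Y_s}\mathbb E_{a\sim x,\,z\sim p}\big[(1-\gamma)r(s,a,z)+\gamma U(s')\big].$$

**Definition 3.1 (Attack capacity).** Let $W_{i,b}=\underline y_i+\epsilon_i\mathbf 1_b$ be the law of agent $i$'s executed action at $s$ when its attacker intends $b$. Set
$$C_i(s)=\min_{q_i\in\Delta(\mathcal B)}\max_b\mathrm{KL}(W_{i,b}\|q_i),\qquad \mathcal C=\max_s\sum_iC_i(s).$$

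Thus $C_i(s)$ is the Shannon capacity of the channel $b\mapsto W_{i,b}$. It is at most $\epsilon_i\log B$ and at most $\epsilon_i^2/\min_b\hat\pi_i(b\mid s)$. For uniform binary benign policies and a common budget, $n\epsilon^2/2\le\mathcal C\le n\epsilon^2$.

**Lemma 3.2 (Center of the attack set).** For each $s$, one can compute in polynomial time a full-support $q\in Y_s$ and distributions $w_i\in\Delta(\mathcal B)$ such that:

1. $q_i=\sum_bw_i(b)W_{i,b}$, and $\mathrm{KL}(W_{i,b}\|q_i)=C_i(s)$ whenever $w_i(b)>0$.
2. Every $p\in Y_s$ satisfies $\mathrm{KL}(p_i\|q_i)\le C_i(s)$ and $p_i\le eB\,q_i$.

**(a) Effects of the capacity.** Many weak attackers are dangerous once $\mathcal C$ reaches order $1/H$.

**Proposition 3.3 (Capacity bounds the damage).** For any victim policy, an attack changes the value by at most $\sqrt{2H\mathcal C}$. It changes the discounted state visitation by at most the same amount in total variation. Conversely, for uniform binary benign policies, a common budget and $H\ge2$, there are games in which the value drops by $\Omega(\min\{1,\sqrt{H\mathcal C}\})$.

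**(b) Stealthiness.** For uniform benign policies, the center $q$ is the benign policy itself. Then $\mathcal C$ is the largest per-step KL divergence between attacked and benign behavior. In this case our bounds say that the cost of defense is determined by how detectable the attackers can be.

## 4 Adversarial training with a global attacker

**The challenge.** A single attacker facing a fixed victim solves an MDP, where gradient domination excludes bad local optima. This already fails for two attackers, at every budget and every ratio of step sizes (§A). We need an attack that searches globally.

Fix a state, and write $Y$ and $q$ for its attack set and center. For $f:\mathcal B^n\to\mathbb R$, define
$$F(y)=\mathbb E_{z\sim y}f(z),\qquad \nabla_iF(y)(b)=\mathbb E_{z\sim y}f(b,z_{-i}).$$

**Intuition.** Suppose we could sample from an optimal attack $p$. The gradient of $F$, averaged along the segment from the current attack $y$ to $p$, has inner product exactly $F(p)-F(y)$ with $p-y$. This needs no concavity. A multiplicative update in that direction moves $y$ toward $p$ in KL divergence.

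We show that the gradient at a distribution $\mu$ can be estimated, with total variance independent of $n$, from little more than *one* joint action drawn from $\mu$. Hence $O(\mathcal C/\delta^2)$ draws would suffice to learn a $\delta$-optimal attack. We cannot make these draws, since $p$ is unknown. However, each carries only about $\mathcal C$ nats of information, so we can guess them all by sampling from $q$.

**Definition 4.1 (Sketch).** Fix $\kappa\in(0,1]$. A *sketch* of a product distribution $\mu$ is a tuple $\sigma$ of independent lists $\sigma_1,\dots,\sigma_n$. List $\sigma_i$ holds one draw from $\mu_i$ with probability $1-\kappa$, and two independent draws otherwise. We write $\mathsf M_\mu$ for its law and $\hat\sigma\in\Delta(\mathcal B)^n$ for the empirical distributions of its lists.

The attack has access to a *loss oracle*. On input $z$, it returns an independent sample of a variable $D\in[-1,1]$ whose law depends on $z$. We write $\mathbb E_y$ for expectation with $z\sim y$, and define
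$$\Lambda(\zeta)=e^{(1+\kappa)^2\mathcal C}\,\zeta^{-(2+\log B)/\log(1+\kappa)} .$$

**Algorithm 1: Global attack**

*Input:* $Y$, $q$, a loss oracle, $\theta,\xi\in(0,1/4]$, $\kappa\in(0,1]$, and a failure probability $\beta$. Set
$$T=\Big\lceil\frac{3072\,\mathcal C}{\kappa\theta\xi}\Big\rceil,\qquad N=\Big\lceil64T^2\Lambda\big(\tfrac1{16T}\big)\Big\rceil,\qquad R=\lceil e^{16T\mathcal C+8}\rceil .$$

1. For $j=0,\dots,\lfloor\log_{3/2}(1/\xi)\rfloor$, put $\theta_j=(2/3)^j\theta$ and $\eta=\kappa\theta_j/96$. Repeat the following $\lceil7\log(2/\beta)\rceil$ times.
   - **Pools.** For each $t=0,\dots,T-1$, draw a pool of $N$ independent sketches of $q$. Attach to each sketch $\sigma$ a table $G$. Entry $G_i(b)$ averages $\lceil2n/\xi\rceil$ samples of $D-\theta_jD^2$ at $(b,z_{-i})$, each with a fresh $z\sim\hat\sigma$.
   - **Runs.** Perform $R$ independent runs on these pools, each starting from $y^0=q$. At step $t$, choose a uniform table $G$ from pool $t$ and a uniform $u\in[0,1]$. Set
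   $$y^{t+1}_i(b)=\max\big\{\underline y_i(b),\ c_i\,y^t_i(b)\,e^{\eta u(2-u)G_i(b)}\big\},\tag{1}$$
   where $c_i>0$ normalizes. Record every iterate as a candidate.
2. **Test.** Let $K$ be the number of candidates and $\Lambda'=\Lambda(\xi/32)$. Draw $N'=\Theta(\Lambda'\xi^{-2}\log(2K/\beta))$ joint actions $z^l\sim q$, with losses $D^l$. For each candidate $y$, put $L_y=y/q$ and compute
$$\widehat D(y)=\frac1{N'}\sum_lD^l\,L_y(z^l)\,\mathbf 1\{L_y(z^l)\le\Lambda'\}.$$
Return a candidate with $\widehat D(y)\ge3\xi/16$, or $\bot$ if there is none.

**Training the victim.** The victim maintains an optimistic value estimate $U$. At each state it plays against Algorithm 1 until no attack is found. If attacks persist, it lowers $U$.

**Algorithm 2: Adversarial training**

*Input:* $\delta\in(0,1/2]$. Set $\theta=\delta/4$, $\xi=\delta/(2H)$, $J=\lceil2048\,\xi^{-2}\log(2|\mathcal A|)\rceil$ and $U\equiv1$.

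1. For each state $s$, let $x^1$ be uniform on $\mathcal A$. For $k=1,\dots,J$:
   - Call Algorithm 1 on $Y_s$ with the loss
   $$D=U(s)-(1-\gamma)r(s,a,z)-\gamma U(s'),\qquad a\sim x^k,\quad s'\sim P(\cdot\mid s,a,z).\tag{2}$$
   - If it returns $\bot$, set $\pi_\nu(\cdot\mid s)=x^k$ and move to the next state.
   - If it returns $y^k$, use fresh samples to estimate $d^k(a)=\mathbb E_{y^k}[D\mid a]$ to within $\xi/64$ for every $a$. With these estimates $\hat d^k$, set $x^{k+1}(a)\propto x^k(a)e^{-\xi\hat d^k(a)/32}$.
2. If all $J$ calls at a state $s$ return attacks, lower $U(s)$ by $\xi/16$ and restart step 1 from the first state. Abort if $U(s)<0$.
3. When a sweep finishes without lowering $U$, output $\pi_\nu$ and $U$.

## 5 Theoretical analysis

Below, $\operatorname{poly}$ denotes a polynomial in $n$, $|\mathcal S|$, $|\mathcal A|$, $H$, the inverse accuracy parameters and $\log(1/\beta)$. Its degree and coefficients depend only on $B$ and $\kappa$.

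**Theorem 5.1 (Global attack).** With probability at least $1-\beta$, Algorithm 1 satisfies both of the following.

1. If it returns $y$, then $y\in Y$ and $\mathbb E_yD\ge\xi/8$.
2. If it returns $\bot$, then $\mathbb E_pD\le\xi+\theta\,\mathbb E_pD^2$ for every $p\in Y$.

It makes $e^{(1+\kappa)^2\mathcal C}\operatorname{poly}$ oracle calls and takes time $e^{O(\mathcal C^2/(\kappa\theta\xi))}\operatorname{poly}$.

In particular, any black-box $f:\mathcal B^n\to[0,1]$ can be maximized in expectation over $Y$, to within $\delta$, in time $e^{O(\mathcal C^2/\delta^2)}\operatorname{poly}$. Take $\kappa=1$, $\theta=\xi=\delta/4$ and $D=f-v$ for all multiples $v\in[0,1]$ of $\delta/4$. Keep the attack returned for the largest $v$, or $q$ if none is returned.

**Theorem 5.2 (Optimal defense).** For every game, all budgets and all benign policies, Algorithm 2 returns with probability at least $1-\beta$ a stationary policy $\pi_\nu$ and a function $U\ge V^\star$ such that
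$$V_s\ge U(s)-\delta\quad\text{for every state $s$ and every attack.}$$
In particular, $\pi_\nu$ is $\delta$-optimal. The algorithm uses
$$e^{(1+\kappa)^2\mathcal C}\operatorname{poly}\ \text{ simulator calls}\qquad\text{and}\qquad e^{O(H\mathcal C^2/(\kappa\delta^2))}\operatorname{poly}\ \text{ time.}$$
The guarantee also covers attackers who use the history and shared randomness to choose their intended actions.

Replacing $\kappa$ by $\kappa/3$ gives the sample bound in the abstract. The next two results show that neither exponent can be improved.

**Theorem 5.3 (Samples).** Fix any $\gamma$, any budgets and any benign policies on a single state, with capacity $\mathcal C$. Suppose an algorithm finds a $1/3$-optimal policy with probability at least $2/3$ in every one-state game with two victim actions. Then in the worst case it makes at least
$$\tfrac16\exp\Big(\mathcal C-2\sqrt{(3+\log B)\,\mathcal C}\Big)$$
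simulator calls.

For time, we use the randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that, for some constant gap, distinguishing satisfiable 3-CNF formulas from those in which every assignment violates that fraction of clauses takes time $2^{\Omega(m)}$. Here the formulas have $m$ variables and $O(m)$ clauses.

**Theorem 5.4 (Time).** Assume Gap-ETH. There are constants $c,\delta_0,K_0>0$ with the following property. Consider uniform binary benign policies and a common budget $\epsilon$. Let $n$, $\epsilon$, $H\ge2$ and $\delta\le\delta_0$ be rational-valued functions of $m$, computable in time $2^{o(m)}$, with
$$n\ge m,\qquad H\mathcal C^2/\delta^2\ge K_0m,\qquad nH/\delta\le2^{o(m)}.$$
No algorithm finds a $\delta$-optimal policy with probability $2/3$ in time $O(2^{cm})$ on all games with these parameters. This holds even with two victim actions, $O(\sqrt H)$ states and an efficient simulator.

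Enumerating joint actions takes time $B^n\operatorname{poly}$. So beyond the polynomial regime, the worst-case exponent is $\Theta(\min\{n,\ H\mathcal C^2/\delta^2\})$.

**Corollary 5.5 (Three budget thresholds).** Fix rational $\gamma\ge1/2$ and $\delta\le\min\{\delta_0,1/3\}$. Consider uniform binary benign policies, an efficiently computable common budget $\epsilon(n)$, and polynomially many states and victim actions.

| Property | Holds if | Fails if |
|---|---|---|
| The worst-case damage tends to zero | $\epsilon=o(n^{-1/2})$ | $\epsilon=\Omega(n^{-1/2})$ |
| Defense takes polynomial time | $\epsilon=O(n^{-1/2}\log^{1/4}n)$ | $\epsilon=\omega(n^{-1/2}\log^{1/4}n)$, under Gap-ETH |
| Defense takes polynomially many samples | $\epsilon=O(n^{-1/2}\log^{1/2}n)$ | $\epsilon=\omega(n^{-1/2}\log^{1/2}n)$ |

**Implications.** At bounded capacity, horizon and accuracy, a globally near-optimal defense takes polynomial time. This is so even though there are $B^n$ joint actions and, in the uniform case, order $\sqrt n$ agents are hijacked at every step.

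Long horizons widen the range in which attacks are both dangerous and tractable. Constant damage is possible from $\mathcal C\asymp1/H$, whereas defense remains polynomial up to $\mathcal C\asymp\delta/\sqrt H$. All proofs are in §B.

## 6 Related work

**Adversarial policies and stealth.** The closest work is Liu et al. (2024), whose model we extend. It builds on action-robust RL (Tessler et al., 2019) and two-timescale policy gradient (Daskalakis et al., 2020). Applied to a merged attacker, their bound is polynomial in $B^n$. Russo and Proutiere (2021) and the preprint arXiv:2612.48345 study the trade-off between detectability and damage. Proposition 3.3 is an elementary bound of that kind. Sun and Wang (2026) bound regret against a hidden coalition with full control, with dependence on the number of joint actions.

**Games with many agents.** Known algorithms avoid the joint action space by computing Nash equilibria of adversarial team games (Kalogiannis et al., 2023) or robust coarse correlated equilibria (Shi et al., 2024; Wang, 2026). These concepts control unilateral deviations, so they do not bound exploitability under a joint attack. To our knowledge, no earlier result characterizes defense through attack capacity.

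**Techniques.** Guessing a sample from the optimum in order to linearize a problem goes back to Arora et al. (1999), who treat explicit dense polynomials of constant degree. Our objective is a black box of arbitrary degree. A squared exponent also appears for free games (Aaronson et al., 2014).

We borrow several other ideas:

- the progress argument from boosting proofs of regularity (Trevisan et al., 2009);
- path integrals of multilinear extensions (Owen, 1972);
- orthogonal decompositions on product spaces (O'Donnell, 2014);
- the projection in (1) (Herbster and Warmuth, 2001);
- soft covering (Han and Verdú, 1993) and the KL threshold for importance sampling (Chatterjee and Diaconis, 2018);
- the total-variance argument of Azar et al. (2013).

The proof of Theorem 5.3 is a random-coding argument in Shannon's style.

## 7 Discussion and limitations

Under partial control, the cost of a provable defense depends exponentially on how much information the attackers can inject, and only polynomially on their number. Our algorithm is a theoretical one: its constants are large, and we report no experiments. It needs known benign policies, independent hijacking events, and a simulator in which executed actions can be set. The degree of its polynomial factor grows like $\kappa^{-1}\log B$. The time lower bound is conditional and is proved for uniform binary benign policies. We do not study how much a victim could gain from knowing the attackers' own rewards.

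# Appendix

## A Motivating example

Take one state and two attackers with uniform benign policies on $\{\pm1\}$. Their executed actions have means $\epsilon u_1,\epsilon u_2$, where $u\in[-1,1]^2$. The victim's safe action pays $\frac12-\frac{\epsilon^2}4$. Its risky action pays $\frac12-\frac14z_1z_2-\frac\epsilon8(z_1+z_2)$, whose mean is
$$\tfrac12-\tfrac{\epsilon^2}8(2u_1u_2+u_1+u_2).$$
At the risky action and $u=(-1,-1)$, every player's gradient points strictly outward. This point therefore attracts nearby projected gradient play for all positive step sizes. Yet the joint attack $u=(1,1)$ lowers the risky payoff to $\frac12-\frac{\epsilon^2}2$, so only the safe action is optimal.

## B Full proof

### B.1 Proof of Lemma 3.2 and two likelihood-ratio bounds

Drop the index $i$, and let
$$m_b=(\underline y(b)+\epsilon)\big(1+\epsilon/\underline y(b)\big)^{\underline y(b)/\epsilon},$$
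with $m_b=\epsilon$ when $\underline y(b)=0$. Then $\underline y(b)+\epsilon\le m_b\le e(\underline y(b)+\epsilon)$. Choose $\lambda>0$ so that $q(b)=\max\{\underline y(b),m_b/\lambda\}$ sums to one. It can be found by sorting. Put $w=(q-\underline y)/\epsilon$, so that $q=\sum_bw(b)W_b$.

Direct expansion gives
$$\mathrm{KL}(W_b\|q)=\sum_c\underline y(c)\log\frac{\underline y(c)}{q(c)}+\epsilon\log\frac{m_b}{q(b)} .$$
We have $m_b/q(b)\le\lambda$, with equality when $w(b)>0$. So this divergence takes its largest value $C$ throughout the support of $w$. For any $q'$,
$$\sum_bw(b)\mathrm{KL}(W_b\|q')=C+\mathrm{KL}(q\|q')\ge C,$$
so $C$ is the capacity. Convexity extends the divergence bound to every feasible $p$.

Some $b$ has $w(b)\ge1/B$. For this $b$,
$$\lambda=\frac{m_b}{q(b)}\le\frac{e(\underline y(b)+\epsilon)}{\underline y(b)+\epsilon/B}\le eB .$$
Hence $p(c)\le\underline y(c)+\epsilon\le m_c\le eB\,q(c)$ for every $c$. ∎

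**Lemma B.1.** Let $\mu\in Y$.

1. For $L=\mu/q$ under $\mu$, and for $L=\mathsf M_\mu/\mathsf M_q$ under $\mathsf M_\mu$, we have $\Pr(L>\Lambda(\zeta))\le\zeta$.
2. $\operatorname{Var}_\mu(\log(\mu/q))\le(3+\log B)\,\mathrm{KL}(\mu\|q)$.

*Proof.* Let $\psi(\ell)=\ell\log\ell-\ell+1$ and $\ell_i=\mu_i/q_i\le eB$. Then $\mathrm{KL}(\mu_i\|q_i)=\mathbb E_{q_i}\psi(\ell_i)$.

(1) Put $t=\log(1+\kappa)/(2+\log B)$, so that $(1+t)(eB)^t\le1+\kappa$. On $[0,eB]$,
$$\ell^{1+t}-1-(1+t)(\ell-1)\le t(1+\kappa)\psi(\ell).$$
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Therefore $M_i=\mathbb E_{\mu_i}\ell_i^t$ satisfies $1\le M_i\le1+t(1+\kappa)\mathrm{KL}(\mu_i\|q_i)$.

For a sketch,
$$\mathbb EL^t=\prod_i\big((1-\kappa)M_i+\kappa M_i^2\big)\le\prod_ie^{(1+\kappa)(M_i-1)}\le e^{t(1+\kappa)^2\mathcal C}.$$
For a single draw, the moment $\prod_iM_i$ is no larger. Apply Markov's inequality.

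(2) We have $\ell\log^2\ell-2\psi(\ell)=\int_1^\ell\log^2v\,dv$. This is nonpositive for $\ell\le1$, and at most $\log(eB)\,\psi(\ell)$ on $[1,eB]$. Take expectations under $q_i$ and sum over $i$. ∎

### B.2 Proof of Theorem 5.1

For a table $g$, write $\langle g,v\rangle=\sum_{i,b}g_i(b)v_i(b)$.

**Lemma B.2 (One sketch estimates the gradient).** Let $\mu$ be a full-support product distribution and $\sigma\sim\mathsf M_\mu$. For every $f:\mathcal B^n\to\mathbb R$,
$$\mathbb E\,\nabla F(\hat\sigma)=\nabla F(\mu),\qquad \mathbb E\sum_i\operatorname{Var}_{\mu_i}\big(\nabla_iF(\hat\sigma)\big)\le\frac2\kappa\operatorname{Var}_\mu(f).$$

*Proof.* The first identity follows from multilinearity, independence and $\mathbb E\hat\sigma_i=\mu_i$.

For the second, choose orthonormal bases $\chi_{i,0}=1,\chi_{i,1},\dots,\chi_{i,B-1}$ of $L^2(\mu_i)$. Expand $f=\sum_k\hat f(k)\prod_i\chi_{i,k_i}$, and let $|k|$ count the nonzero entries of $k$. Put $X_{i,h}=\mathbb E_{\hat\sigma_i}\chi_{i,h}$. Then $X_{i,0}=1$, and for fixed $i$ the variables $X_{i,h}$ are orthogonal. For $h\ne0$,
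$$\mathbb EX_{i,h}^2=(1-\kappa)+\kappa/2=:\lambda .$$
Moreover,
$$\nabla_iF(\hat\sigma)=\sum_k\hat f(k)\,\chi_{i,k_i}\prod_{l\ne i}X_{l,k_l}.$$
By independence across agents, its expected variance under $\mu_i$ is $\sum_{k:\,k_i\ne0}\hat f(k)^2\lambda^{|k|-1}$. Summing over $i$ gives
$$\sum_{k\ne0}|k|\lambda^{|k|-1}\hat f(k)^2 .$$
Finally, $d\lambda^{d-1}\le\sum_{h<d}\lambda^h\le2/\kappa$ for every $d\ge1$. ∎

**Lemma B.3 (Update).** Let $y\in Y$ have full support, and let $y^+$ be given by (1) with $g=u(2-u)G$. If $\eta\|g\|_\infty\le1/2$, then for every $p\in Y$,
$$\mathrm{KL}(p\|y)-\mathrm{KL}(p\|y^+)\ge\eta\langle g,p-y\rangle-\eta^2\sum_i\operatorname{Var}_{y_i}(g_i).$$

*Proof.* Let $\tilde y_i\propto y_ie^{\eta g_i}$ be normalized. A centered variable $X\le1$ satisfies $\log\mathbb Ee^X\le\mathbb EX^2$. This proves the inequality with $\tilde y$ in place of $y^+$.

The function $\log(y_i^+/\tilde y_i)$ equals its minimum wherever $y_i^+>\underline y_i$. At all other actions, $p_i\ge y_i^+$. Hence
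$$\mathrm{KL}(p\|\tilde y)-\mathrm{KL}(p\|y^+)=\Big\langle\log\frac{y^+}{\tilde y},p\Big\rangle\ge\Big\langle\log\frac{y^+}{\tilde y},y^+\Big\rangle\ge0. \qquad∎$$

We now prove the theorem. Define
$$\phi(\theta')=\max_{p\in Y}\mathbb E_p[D-\theta'D^2].$$
Steps 1–3 show that if $\phi(\theta)>\xi$, then with probability at least $1-\beta/2$ some candidate has $\mathbb E_yD\ge\xi/4$.

**Step 1: choosing a scale.** Let $j$ be the first index with $\phi(\theta_{j+1})\le\frac32\phi(\theta_j)$, and put $M=\phi(\theta_j)$. Since $\phi\le1$, this index exists, and
$$1\ge M\ge(3/2)^j\xi .$$
So the algorithm tries this $j$, and $M\theta_j\ge\theta\xi$.

Let $f(z)=\mathbb E[D-\theta_jD^2\mid z]$, and choose $p\in Y$ with $F(p)=M$. Call a run *successful* if some iterate has $F(y^t)\ge M/4$. Such an iterate satisfies $\mathbb E_{y^t}D\ge\xi/4$.

**Step 2: a planted run succeeds.** Consider the following experiment, used only in the analysis. At step $t$, write $y=y^t$, and first draw $u$ and a uniform pool index. Then generate pool $t$ as usual, except that the sketch at the chosen index is drawn from $\mathsf M_{\mu_u}$, where
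$$\mu_u=u^2y+(1-u^2)p\in Y .$$
Update with this sketch's table $G$. All iterates have full support, so $\mu_u$ does too, almost surely. The expectations in (3)–(5) are conditional on the past.

Since $|D-\theta_jD^2|\le\frac54|D|$, we have $\operatorname{Var}_{\mu_u}(f)\le2\mathbb E_{\mu_u}D^2$. Given the sketch, each table entry is unbiased for the corresponding entry of $\nabla F(\hat\sigma)$ and has variance at most $\xi/n$. Lemma B.2 gives
$$\mathbb E[G\mid u]=\nabla F(\mu_u),\qquad \mathbb E\Big[\sum_i\operatorname{Var}_{\mu_{u,i}}(G_i)\,\Big|\,u\Big]\le\frac4\kappa\mathbb E_{\mu_u}D^2+\xi.\tag{3}$$

Let $g=u(2-u)G$. Because $\frac d{du}F(\mu_u)=-2u\langle\nabla F(\mu_u),p-y\rangle$, integration by parts yields
$$\mathbb E\langle g,p-y\rangle=-\int_0^1\Big(1-\frac u2\Big)\frac{d}{du}F(\mu_u)\,du=F(p)-\frac12F(y)-\frac12\int_0^1F(\mu_u)\,du.\tag{4}$$

Next, $\mu_{u,i}\ge u^2y_i$ implies $u^2\operatorname{Var}_{y_i}(G_i)\le\operatorname{Var}_{\mu_{u,i}}(G_i)$. Together with $(2-u)^2\le4$ and (3), this gives
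$$\mathbb E\sum_i\operatorname{Var}_{y_i}(g_i)\le\frac{16}\kappa\int_0^1\mathbb E_{\mu_u}D^2\,du+4\xi.\tag{5}$$

Lemma B.3 applies because $\eta\le1/384$ and $\|g\|_\infty\le5/4$. The step size satisfies $16\eta/\kappa=(\theta_j-\theta_{j+1})/2$. Also,
$$F(\mu_u)+(\theta_j-\theta_{j+1})\mathbb E_{\mu_u}D^2\le\phi(\theta_{j+1})\le\tfrac32M .$$
Combining these with (4) and (5), whenever $F(y)<M/4$ the expected decrease of $\mathrm{KL}(p\|y)$ is at least
$$\eta\Big(M-\frac M8-\frac{3M}4-4\eta\xi\Big)\ge\frac{\eta M}{16}\ge\frac{\kappa\theta\xi}{1536}.$$

The divergence starts at most $\mathcal C$ and is nonnegative. Summing the decreases up to the first success or time $T$ gives
$$\Pr(\text{no success})\cdot T\cdot\frac{\kappa\theta\xi}{1536}\le\mathcal C .$$
Hence the planted run succeeds with probability at least $1/2$.

**Step 3: removing the planting.** Let $\mathbb P^\star$ and $\mathbb P$ be the joint laws of the pools and one run, in the planted and actual experiments respectively. They differ only in one sketch per step. The chain rule and $\mathrm{KL}(\mathsf M_\mu\|\mathsf M_q)=(1+\kappa)\mathrm{KL}(\mu\|q)$ give
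$$\mathrm{KL}(\mathbb P^\star\|\mathbb P)\le2T\mathcal C.\tag{6}$$

We also show that the pools alone have nearly the same law in both experiments. Condition on the past and on $u$, and average over the planted index. The planted pool then has density $\frac1N\sum_lL(\sigma^l)$ relative to an ordinary pool, where $L=\mathsf M_{\mu_u}/\mathsf M_q$.

Split $L$ at $\Lambda=\Lambda(1/(16T))$. The lower part has second moment at most $\Lambda$. By Lemma B.1, the upper part has mean at most $1/(16T)$. The total variation distance is therefore at most
$$\frac12\sqrt{\frac\Lambda N}+\frac1{16T}\le\frac1{8T}.$$
The same bound holds conditionally on the earlier pools alone, by convexity. Summing over $t$, the joint laws of the pools are within $1/8$.

Put $\pi_0=e^{-16T\mathcal C-8}$. Call the pools *good* if an actual run on them succeeds with probability at least $\pi_0$. Let $E$ be the event that the run succeeds and the pools are not good. Then $\mathbb P(E)\le\pi_0$. Data processing and (6) give
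$$\mathbb P^\star(E)\log(1/\pi_0)\le2T\mathcal C+\log2,$$
so $\mathbb P^\star(E)\le1/8$. Consequently $\mathbb P^\star(\text{good})\ge3/8$, and $\mathbb P(\text{good})\ge1/4$.

On good pools, one of the $R\ge1/\pi_0$ runs succeeds with probability at least $1-1/e$. Each repetition thus succeeds with probability at least $1/7$. All repetitions fail with probability at most $\beta/2$.

**Step 4: testing.** The test data are independent of the candidates. By Lemma B.1, the bias of $\widehat D(y)$ is at most $\xi/32$. Its summands have absolute value and second moment at most $\Lambda'$. Bernstein's inequality and a union bound show that, with probability at least $1-\beta/2$,
$$|\widehat D(y)-\mathbb E_yD|\le\xi/16\quad\text{for every candidate } y.$$
Any returned candidate then has $\mathbb E_yD\ge\xi/8$, and any candidate with $\mathbb E_yD\ge\xi/4$ passes. This proves both assertions.

**Cost.** Only the pools and the test call the oracle. Since $\mathcal C\le n\log B$, both $T$ and $\log K$ are polynomial. So there are $e^{(1+\kappa)^2\mathcal C}\operatorname{poly}$ calls. The time is $e^{O(T\mathcal C+\mathcal C)}\operatorname{poly}$, and
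$$T\mathcal C+\mathcal C=O\big(1+\mathcal C^2/(\kappa\theta\xi)\big).\qquad∎$$

### B.3 Proof of Theorem 5.2

The algorithm makes at most $Q=(16|\mathcal S|/\xi+1)|\mathcal S|J$ calls to Algorithm 1. Give each call, and each estimate of a vector $d^k$, failure probability $\beta/(2Q)$. By Hoeffding's inequality, the estimates need polynomially many samples. Work on the event that nothing fails.

**Optimism is preserved.** Suppose $V^\star\le U\le1$, so that the loss (2) lies in $[-1,1]$. Suppose also that all $J$ calls at $s$ return attacks. Then $\langle x^k,d^k\rangle\ge\xi/8$ for every $k$.

Exponential weights with step $\eta_\nu$ and losses in $[-1,1]$ has average regret at most $\log|\mathcal A|/(\eta_\nu J)+\eta_\nu/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $\eta_\nu=\xi/32$, this is at most $\xi/32$. Accounting for estimation error, every $x\in\Delta(\mathcal A)$ satisfies
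$$\frac1J\sum_k\langle x,d^k\rangle\ge\frac\xi8-\frac\xi{32}-\frac{2\xi}{64}=\frac\xi{16}.$$
Thus every $x$ has a feasible attack with expected loss at least $\xi/16$. It follows that
$$V^\star(s)\le(\mathcal TU)(s)\le U(s)-\xi/16 .$$
The update preserves $U\ge V^\star\ge0$. The algorithm therefore terminates without aborting.

**The final policy is robust.** In the last sweep, every state returns $\bot$ for the same $U$. Run $\pi_\nu$ against any attack. Write $U_t=U(s_t)$ and $D_t=U_t-(1-\gamma)r_t-\gamma U_{t+1}$.

Given the history $\mathcal F_t$ up to $s_t$, the law of $z_t$ is a mixture of members of $Y_{s_t}$, independent of $a_t$. Theorem 5.1 gives
$$\mathbb E[D_t\mid\mathcal F_t]\le\xi+\theta\,\mathbb E[D_t^2\mid\mathcal F_t].\tag{7}$$
By convexity, $(U_t-D_t)^2\le(1-\gamma)+\gamma U_{t+1}^2$. Hence
$$D_t^2\le(1-\gamma)+\gamma U_{t+1}^2-U_t^2+2U_tD_t .$$

Let $\Sigma=\sum_t\gamma^t\mathbb ED_t^2$, which is finite. Sum the last inequality with weights $\gamma^t$, and apply (7) using $U_t\in[0,1]$. The $U^2$ terms telescope, leaving
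$$\Sigma\le1+2H\xi+2\theta\Sigma .$$
Since $H\xi\le1/4$ and $\theta\le1/8$, we get $\Sigma\le2$. Finally,
$$U(s_0)-V_{s_0}=\sum_t\gamma^t\mathbb ED_t\le H\xi+\theta\Sigma\le\delta .$$
The resource bounds follow from Theorem 5.1 with $\theta\xi=\delta^2/(8H)$. ∎

### B.4 Proof of Theorem 5.3

Let $q$ and $w$ be as in Lemma 3.2, and put $\log\Gamma=\mathcal C-2\sqrt{(3+\log B)\mathcal C}$. Draw an intended joint action $b\sim\bigotimes_iw_i$. Let
$$W_b=\bigotimes_iW_{i,b_i},\qquad E_b=\{z:W_b(z)\ge\Gamma q(z)\}.$$
Under $W_b$, the variable $\log(W_b/q)$ has mean $\mathcal C$. Lemma B.1(2) and Chebyshev's inequality give $W_b(E_b)\ge3/4$. On the other hand, $\mathbb E_bW_b=q$, so every fixed $z$ satisfies $\Pr_b(z\in E_b)\le1/\Gamma$.

Independently choose one of the two victim actions, uniformly, to be safe. It always pays $1$. The other action pays $\mathbf 1\{z\notin E_b\}$. The optimal value is $1$. A policy with mass at least $1/2$ on the unsafe action loses at least $3/8$.

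Run an algorithm making at most $N$ calls on the game whose rewards are all $1$. Its queries and output are independent of $b$ and of the safe action. With probability at least $1/2$, the output puts mass at least $1/2$ on the unsafe action. With probability at least $1-N/\Gamma$, no query lies in $E_b$, and the run on the true game is identical. The failure probability on the true game is therefore at least $1/2-N/\Gamma$. This forces $N\ge\Gamma/6$. ∎

### B.5 Two gadgets and the proof of Proposition 3.3

**Lemma B.4 (Majority).** Let $\ell$ be odd, and take $\ell$ independent signs with mean vector $v$, where $\|v\|_2\le1$. Then
$$\Big|\mathbb E\operatorname{Maj}-\hat M_\ell\sum_iv_i\Big|\le\|v\|_2^2,\qquad \hat M_\ell=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\in\Big[\frac1{2\sqrt\ell},\frac1{\sqrt\ell}\Big].$$
In particular, if all means equal $\epsilon\in(0,1]$, the majority has mean at least $\frac14\min\{\epsilon\sqrt\ell,\frac14\}$.

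*Proof.* Majority has mean zero under the uniform distribution, and each degree-one Fourier coefficient is $\hat M_\ell$. Put $t=\|v\|_2^2$. By Cauchy–Schwarz and Parseval, the remaining terms total at most
$$\Big(\sum_{|S|\ge2}\prod_{i\in S}v_i^2\Big)^{1/2}\le(e^t-1-t)^{1/2}\le t .$$
The last claim follows directly when $\epsilon\sqrt\ell\le1/4$, and by monotonicity otherwise. ∎

For $H\ge2$, let $L=\lfloor\sqrt{H/2}\rfloor\ge\sqrt{H/8}$. The *chain* has states $-L,\dots,L$, starts at $0$, and moves up or down by one at each step. Its endpoints are absorbing. The reward is $1$ at $L$ and $0$ elsewhere. Let $v_0$ be its value when the up-probability is $1/2$.

**Lemma B.5 (Chain).** We have $v_0\ge1/4$. If every conditional up-probability is at least $1/2$, the value is at least $v_0$. If the up-probability is always $1/2-\Delta$ with $\Delta\ge0$, the value is at most $e^{-2\Delta L}v_0$.

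*Proof.* Let $\tau$ be the absorption time. The value is $\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=L\}]$. For the symmetric walk, $\mathbb E\tau=L^2$. Symmetry and Jensen's inequality give
$$v_0\ge\tfrac12\gamma^{L^2}\ge\tfrac12(1-L^2/H)\ge\tfrac14 .$$
The second claim follows from the monotone coupling with the symmetric walk. For the third, a path absorbed at $L$ has likelihood ratio
$$(1-4\Delta^2)^{\tau/2}\Big(\frac{1-2\Delta}{1+2\Delta}\Big)^{L/2}\le e^{-2\Delta L}$$
relative to the symmetric walk. ∎

*Proof of Proposition 3.3.* Stop the trajectory after an independent step $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. The value is $\mathbb Er_\tau$, and the state visitation is the law of $s_\tau$. The expected number of steps is $H$. By the chain rule, the stopped trajectory under any attack has KL divergence at most $H\mathcal C$ from the one under the centers $q$. The benign policy is itself a feasible attack. Pinsker's inequality and the triangle inequality give $\sqrt{2H\mathcal C}$.

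For the converse, let $\ell$ be the largest odd integer at most $n$. Move the chain according to the majority of $\ell$ agents. If all attackers intend $-1$, Lemma B.4 gives $\Delta=\Omega(\min\{1,\sqrt{\mathcal C}\})$. By Lemma B.5, the damage is at least $\frac14(1-e^{-2\Delta L})=\Omega(\min\{1,\sqrt{H\mathcal C}\})$. ∎

### B.6 Proofs of Theorem 5.4 and Corollary 5.5

We use a standard consequence of Gap-ETH and the linear-size reductions to bounded-degree Max-Cut (Papadimitriou and Yannakakis, 1991). There are constants $c_0>0$, $\zeta\in(0,1/2]$ and $d$ for which the following problem has no bounded-error $O(2^{c_0m})$-time algorithm.

> Given a multigraph on $m$ vertices whose edge set $E$ is partitioned into $d$ matchings, and an integer $0\le k\le|E|$, distinguish *Yes:* the maximum cut is at least $k$, from *No:* it is at most $k-\zeta m$.

The partition comes from greedy edge coloring. Adding an isolated vertex if necessary, assume $m$ is odd. Put
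$$\omega_0=\frac{768\,d\,\delta}{\zeta L}.$$
Choose $\delta_0\le1/96$ small enough that $2\omega_0\le\min\{\zeta/(4d),1/256\}$.

**One sign per vertex.** Assign to each vertex its own block of $\ell$ agents, where $\ell\ge n/(3m)$ is the largest odd integer at most $n/m$. The mean of a block's majority can be any number in $[-\bar\epsilon,\bar\epsilon]$, where $\bar\epsilon$ is attained when all its attackers intend $+1$. Lemma B.4 and $\mathcal C\le n\epsilon^2$ give
$$\bar\epsilon^2\sqrt m\ge\min\Big\{\frac{\mathcal C}{48\sqrt m},\frac1{256}\Big\}\ge2\omega_0 .$$
The last inequality holds for a large enough constant $K_0$, because $\mathcal C\ge\delta\sqrt{K_0m/H}$ and $L\ge\sqrt{H/8}$.

Choose a rational $\epsilon'\le\bar\epsilon$ such that $\omega=\epsilon'^2\sqrt m$ lies in $[\omega_0,2\omega_0]$. The simulator keeps each block majority with probability $\epsilon'/\bar\epsilon$, and otherwise replaces it by a fair sign. This produces independent signs $Z_1,\dots,Z_m$ with means $\epsilon'u_i$. The attackers can realize exactly the vectors $u\in[-1,1]^m$.

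**One step.** The simulator picks one of the $d$ matchings uniformly. It lists the products $Z_iZ_j$ over its edges and pads the list to length $m$ with fair signs. Let $X$ be the majority of this list.

The entries are independent, and their mean vector has squared norm at most $\omega^2$. Put $\lambda=\hat M_m\epsilon'^2/d$, so that $\lambda m\in[\omega/(2d),\omega/d]$. Lemma B.4 gives
$$\Big|\mathbb EX-\lambda\sum_{\{i,j\}\in E}u_iu_j\Big|\le\omega^2 .$$
The chain moves up with probability
$$\frac12+\frac14\Big(X-\lambda(|E|-2k+\zeta m)\Big).$$
This lies in $[0,1]$, since $|E|\le dm/2$ bounds the subtracted term in absolute value by $\omega\le1$.

The minimum of $\sum_Eu_iu_j$ over $[-1,1]^m$ equals $|E|$ minus twice the maximum cut. Using $\omega\le\zeta/(4d)$, we obtain two cases.

- In a No instance, every attack gives up-probability at least $\frac12+\frac14(\lambda\zeta m-\omega^2)\ge\frac12$. The robust value of the chain is at least $v_0$.
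- In a Yes instance, some stationary attack gives up-probability at most $\frac12-\frac14(\lambda\zeta m-\omega^2)\le\frac12-\frac{\zeta\omega}{16d}$. Then $\Delta L\ge48\delta$, so the robust value is at most $e^{-96\delta}v_0\le v_0-12\delta$.

**The victim's decision.** Add a zero-reward initial state. There the victim either enters the chain or moves to an absorbing state with reward $v_0-6\delta$. The number $v_0$ is computed by solving a linear system.

In either case, the wrong action loses at least $6\gamma\delta\ge3\delta$. A $\delta$-optimal policy therefore enters with probability at most $1/3$ in a Yes instance, and at least $2/3$ in a No instance.

Constructing the game and simulating a step take time $2^{o(m)}$, with rational probabilities sampled to negligible error. An $O(2^{c_0m/2})$-time defense would thus contradict Gap-ETH. ∎

*Proof of Corollary 5.5.* Here $\mathcal C\asymp n\epsilon^2$. The first row is Proposition 3.3. The third row follows from Theorems 5.2 and 5.3. The positive part of the second row follows from Theorem 5.2.

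For its negative part, suppose $\mathcal C^2=\omega(\log n)$. Given $m$, choose the least $n\ge m$ with $H(n\epsilon(n)^2/2)^2/\delta^2\ge K_0m$. Then $n\le2^{o(m)}$, so a polynomial-time defense would contradict Theorem 5.4. ∎
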